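# A One-Step Proof of the Sum-Product Bound for Discrete-Time Control Barrier Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns a theorem of Jagtap, Soudjani, and Zamani on discrete-time stochastic control systems. Given control barrier certificates and the associated switching policy, the theorem bounds the probability of violating a finite-trace temporal specification by a sum of products, one for each accepting run of an automaton. We give a short, self-contained proof. The certificates along a run are assembled into one explicit process, which starts at or below the required product and ends as the indicator of that run. A single one-step inequality shows that its expectation does not increase. No maximal inequality, separate reachability estimate, or conditioning at random times is needed. We make explicit the assumption that the first label takes the automaton out of its initial state. The bound can fail without this assumption, and adding one automaton state ensures it for every specification.

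## 1. Introduction

Probabilistic guarantees for temporal specifications are hard to compute on continuous state sets. Dynamic programming characterizes reachability probabilities exactly [APLS08], but evaluating it usually requires a grid. Barrier certificates avoid the grid by reducing a guarantee to inequalities on a few functions.

For *non-stochastic* systems, the authors in [WTL16] use barrier certificates to block consecutive transitions in an automaton for the negated specification. The results in [MTZ23a, MTZ23b] show that such local certificates can be assembled into a single certificate that also tracks the automaton.

For *stochastic* systems, a certificate bounds the probability of passing from one region to another [Kus67, PJP07, ST12]. Jagtap, Soudjani, and Zamani combine these bounds along automaton runs, first for verification [JSZ18] and then for synthesis [JSZ21, Theorem 5.2]. Related decompositions appear in [AJZ21, ALZ21]. The argument in [JSZ21] has four steps:

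1. Quote Kushner's maximal inequality.
2. Deduce a bound for one reachability task.
3. Multiply the bounds along a run.
4. Add the products over all runs.

The third step is asserted there without details. Successive tasks are dependent and begin at random times, so a complete version of that argument also conditions at the switching times. The dynamic programming proofs in [LL23, CLY25] avoid the maximal inequality, but they treat one task and leave the third step to be done.

In this paper, the first three steps are replaced by one inequality, (5.4) below, which is checked pathwise and integrated over one noise variable. We obtain the bound of [JSZ21] with the same certificates, policy, horizons, and constants. The data are assumed measurable, and the first label must move the automaton out of its single initial state. Remark 2.2 explains why this excludes no specification.

Several ingredients come from earlier work. The compensated process $B(x(k))+c(T-k)$ is classical; see [Kus67, Chapter 3] and the account in [CLY25]. Certificates on the product of a stochastic system with an automaton are used in [AGR25, HMSZ25], and time-dependent ones with a terminal condition in [CZC+26]. The assembly of local certificates has the non-stochastic precedents mentioned above. Our contribution is the choice of weights and deadlines in (5.2), which makes the multiplication of bounds part of the one-step calculation. We are not aware of an earlier proof of the theorem in this form.

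Section 2 fixes the setting. Sections 3 and 4 recall the certificates and the decomposition into runs. Section 5 contains the policy, the theorem, and its proof, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations

We write $\mathbb N_0=\{0,1,2,\ldots\}$ and $\mathbb R_0^+=[0,\infty)$. The indicator of a set $S$ is $\mathbf 1_S$. Empty sums equal $0$ and empty products equal $1$. Results of [JSZ21] are cited by their numbers in the arXiv version.

### 2.2. Discrete-time stochastic control systems

A system $\mathfrak S=(X,V_{\mathsf w},U,w,f)$ consists of measurable spaces $X$, $V_{\mathsf w}$, and $U$ of states, noise values, and inputs, an i.i.d. sequence $w(0),w(1),\ldots$ in $V_{\mathsf w}$, and a measurable map $f:X\times U\times V_{\mathsf w}\to X$. Its state obeys
$$
x(k+1)=f(x(k),u(k),w(k)),\qquad k\in\mathbb N_0 .
$$
A policy $\rho$ selects $u(k)$ as a measurable function of the history up to $x(k)$. We write $\mathbb P^{x_0}_\rho$ for probabilities under $\rho$ with $x(0)=x_0$. The states $x(0),\ldots,x(k)$ are then functions of $w(0),\ldots,w(k-1)$.

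### 2.3. Specifications over finite traces

Let $\Pi$ be a finite set of atomic propositions and $L:X\to\Pi$ a measurable labeling. For a fixed $N\ge1$, the *trace* of the system is the word
$$
L(\mathbf x_N)=\big(L(x(0)),\ldots,L(x(N-1))\big).
$$

Let $\varphi$ be a formula of linear temporal logic over finite traces (LTL$_F$). Fix a deterministic finite automaton (DFA) $\mathcal A_{\neg\varphi}=(Q,q_0,\Pi,\delta,F)$, with initial state $q_0$, transition function $\delta:Q\times\Pi\to Q$, and accepting set $F$, that accepts a nonempty word exactly when the word satisfies $\neg\varphi$. Every LTL$_F$ formula has such an automaton [DGV15]. Nothing else about the logic is used.

The automaton reads the letters of a word at times $0,1,2,\ldots$. We call a transition a *move* if it changes the automaton state, and a *self-loop* otherwise.

### 2.4. Problem formulation

Fix $p\in\Pi$. The goal is to bound $\mathbb P^{x_0}_\rho\{L(\mathbf x_N)\models\neg\varphi\}$ for all $x_0\in L^{-1}(p)$, where $\rho$ is the switching policy of Subsection 5.1.

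**Assumption 2.1.** The first label causes a move, that is, $\delta(q_0,p)\ne q_0$.

**Remark 2.2.** This assumption is implicit in [JSZ21], whose construction attaches no controller to an initial self-loop. It cannot be dropped. Take $X=\{0,1\}$, $f\equiv1$, $L(j)=p_j$, $x_0=0$, $N=2$, and $\varphi=\square\neg p_1$ ("never $p_1$"). Use the two-state DFA that waits at $q_0$ until it reads $p_1$. Violation is certain, but the sum in (5.1) below is empty.

On the other hand, the assumption can always be met. Add a new initial state with no incoming transitions and with the same successors and acceptance status as $q_0$. This does not change the language.

**Example 1.** Let $X=\{0,1,2\}$ and $L(j)=p_j$, with a single input. The state passes from $0$ to $1$ with probability $\alpha$, passes from $1$ to $2$ with probability $\beta$, and otherwise stays where it is. Consider
$$
\varphi=p_0\wedge\square(p_1\Rightarrow\square\neg p_2).
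$$
A DFA for $\neg\varphi$ has $F=\{q_3\}$ and the moves
$$
q_0\xrightarrow{p_0}q_1\xrightarrow{p_1}q_2\xrightarrow{p_2}q_3,\qquad q_0\xrightarrow{p_1,\,p_2}q_3 .
$$
All its other transitions are self-loops.

## 3. Control Barrier Certificates

The following definition collects the inequalities required of a certificate in [JSZ21, Section 3].

**Definition 3.1.** Let $X_a,X_b\subseteq X$, and let $u:X\to U$ be a measurable controller. A *control barrier certificate* for $(X_a,X_b)$ under $u$ is a triple $(B,\gamma,c)$, with $B:X\to\mathbb R_0^+$ measurable, $\gamma\in[0,1]$, and $c\ge0$, such that
$$
B(x)\le\gamma\qquad\forall x\in X_a,\tag{3.1}
$$
$$
B(x)\ge1\qquad\forall x\in X_b,\tag{3.2}
$$
$$
\mathbb E\big[B(f(x,u(x),w(0)))\big]\le B(x)+c\qquad\forall x\in X.\tag{3.3}
$$

**Remark 3.2.** The *trivial certificate* $B\equiv1$, $\gamma=1$, $c=0$ is valid for all sets and controllers. It accounts for the factor $1$ that [JSZ21] assigns to a task for which no certificate has been found.

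## 4. Decomposition into Sequential Reachability

An *edge* is a pair $e=(q,q')$ of distinct automaton states such that some letter takes $q$ to $q'$. Its region is
$$
X_e=\{x\in X\mid\delta(q,L(x))=q'\},
$$
which is written $L^{-1}(\sigma(q,q'))$ in [JSZ21]. Let $Q_s$ be the set of states that have a self-loop.

Let $\mathcal R^p_N$ be the set of *runs* $\mathbf q=(q_0,\ldots,q_n)$ such that $1\le n\le N$, $q_1=\delta(q_0,p)$, $q_n\in F$, and each $e_i:=(q_{i-1},q_i)$ is an edge. A run may revisit states. For $1\le i<n$, define the horizon $T_i$ and the task $\nu_i$ by
$$
T_i=\begin{cases}N-n+1,&q_i\in Q_s,\\ 1,&q_i\notin Q_s,\end{cases}
\qquad\qquad \nu_i=(q_{i-1},q_i,q_{i+1},T_i).
$$
Put $\mathcal P^p(\mathbf q)=\{\nu_1,\ldots,\nu_{n-1}\}$. Since $\mathbf q$ has length $|\mathbf q|=n+1$, the value $N-n+1$ is the horizon $N+2-|\mathbf q|$ of [JSZ21].

Let $W(\mathbf q)$ be the set of words of length $N$ whose first $n$ moves are $e_1,\ldots,e_n$. In any such word,
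$$
\text{move } i+1 \text{ occurs at most } T_i \text{ steps after move } i,\qquad 1\le i<n.\tag{4.1}
$$
Indeed, the letters strictly between these two moves are self-loops at $q_i$. There are at most $N-n$ of them, and none if $q_i\notin Q_s$.

**Example 1.** (continued) For $N\ge3$, the only run in $\mathcal R^{p_0}_N$ is $(q_0,q_1,q_2,q_3)$, and $T_1=T_2=N-2$. Its edge regions are $\{0\}$, $\{1\}$, and $\{2\}$. The triple $(\mathbf 1_{\{1,2\}},0,\alpha)$ is a certificate for $(\{0\},\{1\})$, and $(\mathbf 1_{\{2\}},0,\beta)$ is one for $(\{1\},\{2\})$.

## 5. Probability Bounds using Control Barrier Certificates

### 5.1. Control policy

Assign a measurable controller $u_e:X\to U$ to each edge $e$. At time $k$, the automaton first reads $L(x(k))$, and the policy $\rho$ then applies
$$
u(k)=u_e(x(k)),\qquad\text{where } e \text{ is the most recent move.}
$$
By Assumption 2.1, such a move always exists. Once a move has entered $F$, the policy may continue in any measurable way. This is the switching policy of [JSZ21, Subsection 5.1], where the mode associated with $e=(q,q')$ is written $(q,q',\Delta(q'))$.

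### 5.2. Computation of probabilities

**Theorem 5.1** (cf. [JSZ21, Theorem 5.2])**.** *Let Assumption 2.1 hold, and let $\rho$ be the policy of Subsection 5.1. For every $\mathbf q\in\mathcal R^p_N$ and every $\nu=(q,q',q'',T)\in\mathcal P^p(\mathbf q)$, let $(B_\nu,\gamma_\nu,c_\nu)$ be a control barrier certificate for $(X_{(q,q')},X_{(q',q'')})$ under $u_{(q,q')}$. Then, for all $x_0\in L^{-1}(p)$,*
$$
\mathbb P^{x_0}_\rho\{L(\mathbf x_N)\models\neg\varphi\}\ \le\ \sum_{\mathbf q\in\mathcal R^p_N}\ \prod_{\nu=(q,q',q'',T)\in\mathcal P^p(\mathbf q)}(\gamma_\nu+c_\nu T).\tag{5.1}
$$

*Proof.* The trace makes a move at time $0$, so if it is accepted, one of its moves enters $F$. Cutting at the first such move shows that an accepted trace lies in $W(\mathbf q)$ for some $\mathbf q\in\mathcal R^p_N$ with $q_1,\ldots,q_{n-1}\notin F$. By the union bound, it suffices to fix such a run and bound the probability of $W(\mathbf q)$ by its term in (5.1).

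Let $(B_i,\gamma_i,c_i)$ be the certificate of $\nu_i$, replaced by the trivial one if $\gamma_{\nu_i}+c_{\nu_i}T_i>1$. Set
$$
A_i=\prod_{j=i}^{n-1}(\gamma_j+c_jT_j),\qquad 1\le i\le n.
$$
All these factors are at most $1$. Hence $A_1$ is at most the term of $\mathbf q$ in (5.1), even if a task occurs repeatedly along $\mathbf q$.

Call the trace *alive* at time $k<N$ if its first $k+1$ letters form a prefix of a word in $W(\mathbf q)$. Counting the moves made up to and including time $k$, define
$$
V_k=\begin{cases}
0,&\text{if not alive},\\[2pt]
1,&\text{if alive with at least } n \text{ moves},\\[2pt]
\big(B_i(x(k))+c_i(d-k)\big)A_{i+1},&\text{if alive with exactly } i<n \text{ moves},
\end{cases}\tag{5.2}
$$
where the deadline $d$ is the time of move $i$ plus $T_i$. In the third case, move $i+1$ is still to come, so (4.1) gives $d\ge k+1$. In particular, $V_k\ge0$. Moreover, (3.1) and $A_n=1$ give
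$$
V_k\le A_j\qquad\text{whenever move } j\le n \text{ occurs at time } k.\tag{5.3}
$$

Let $k<N-1$. In the first two cases of (5.2), we have $V_{k+1}=V_k$. In the third case, we claim that
$$
V_{k+1}\le\big(B_i(x(k+1))+c_i(d-k-1)\big)A_{i+1}.\tag{5.4}
$$
Recall that $d-k-1\ge0$. There are three possibilities at time $k+1$.

- The trace is not alive. Then the left side is $0$ and the right side is nonnegative.
- The trace is alive and takes a self-loop. Then the two sides are equal.
- The trace is alive and makes a move, necessarily $e_{i+1}$. Then the left side is at most $A_{i+1}$ by (5.3), and the right side is at least $A_{i+1}$ by (3.2).

This proves (5.4). In this third case no move has entered $F$ by time $k$, so the input is $u_{e_i}(x(k))$. Fix $w(0),\ldots,w(k-1)$, which determine the case and the values of $i$, $d$, and $x(k)$. Integrating (5.4) over $w(k)$ and using (3.3) gives
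$$
\mathbb E[V_{k+1}\mid w(0),\ldots,w(k-1)]\le\big(B_i(x(k))+c_i+c_i(d-k-1)\big)A_{i+1}=V_k .
$$
Together with the first two cases, this yields $\mathbb E[V_{k+1}]\le\mathbb E[V_k]$.

Finally, $V_{N-1}$ is the indicator of the event $L(\mathbf x_N)\in W(\mathbf q)$, and $V_0\le A_1$ by (5.3). Therefore
$$
\mathbb P^{x_0}_\rho\{L(\mathbf x_N)\in W(\mathbf q)\}=\mathbb E[V_{N-1}]\le V_0\le A_1.\qquad\blacksquare
$$

Taking complements gives the guarantee used for synthesis.

**Corollary 5.2.** *Under the hypotheses of Theorem 5.1, for all $x_0\in L^{-1}(p)$,*
$$
\mathbb P^{x_0}_\rho\{L(\mathbf x_N)\models\varphi\}\ \ge\ 1-\sum_{\mathbf q\in\mathcal R^p_N}\ \prod_{\nu=(q,q',q'',T)\in\mathcal P^p(\mathbf q)}(\gamma_\nu+c_\nu T).
$$

**Remark 5.3.** In [JSZ21], tasks with the same first edge share a controller and a certificate, and the certificates may afterwards be recomputed task by task. Theorem 5.1 covers both choices, since only the controller has to be shared.

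The notation of [JSZ21] also allows a set of initial states, although the switching mechanism must be started from one of them. If each initial state satisfies Assumption 2.1 and a policy obeys the switching rule from each of them, the proof applies to each separately and the bounds add.

**Example 1.** (continued) Theorem 5.1 gives the bound $\alpha\beta(N-2)^2$. For $N=5$, $\alpha,\beta\le1/3$, and the state sequence $0,0,1,1,2$, the process (5.2) takes the values
$$
9\alpha\beta,\quad 6\alpha\beta,\quad 3\beta,\quad 2\beta,\quad 1 .
$$
For $N=3$, the bound equals the exact violation probability $\alpha\beta$.

**Remark 5.4.** In Example 1 with $N=3$, each task on the violating trajectory takes exactly $T=1$ step. A horizon must therefore include its endpoint. The single-task estimate [JSZ21, Theorem 3.6] is stated on $[0,T)$ and later applied on $[0,T]$. The proof above covers the endpoint directly, because (5.4) allows $d=k+1$.

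## 6. Conclusion

We proved the sum-product bound of [JSZ21], under Assumption 2.1, directly from the three inequalities that define a certificate. Each certificate is weighted by the product of the bounds for the tasks that follow it. Conditions (3.1) and (3.2) then ensure that changing certificates cannot increase the process, and condition (3.3) ensures that a step of the dynamics cannot increase its mean. The only probabilistic tools are the union bound and integration over one noise variable at a time.
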